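\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal L}

\title{Reversal of selection in Moran processes on graphs\\ with birth and death fitnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the birth-death (BD) and death-birth (DB) processes in which a mutant has birth fitness $r$ and death propensity $d$. A well-mixed population favours the mutant when $r>d$. We determine exactly when an undirected weighted graph without loops can reverse this outcome. In the DB process it never can: on every graph with $N$ vertices, the fixation probability of a uniformly placed mutant is above, equal to or below $2/((1+r)N)$ according as $r$ is above, equal to or below $d$. In the BD process, for $r\ne d$, reversal is possible if and only if $r$ lies strictly between $1$ and $d^2$. In fact, for each $\theta\in[0,2]$ there is one sequence of weighted graphs on which the fixation probability tends to one whenever $r>d^\theta$, and is exponentially small whenever $r<d^\theta$. For $d^{3/2}<r<d<1$, such a deleterious mutant can be made to fix with probability tending to one even on unweighted graphs.

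For frequency-dependent fitnesses $1+\psi_1/N$ and $1+\psi_2/N$, we also determine which equations $f''+(a\psi_1-b\psi_2)f'=0$, with $a$ and $b$ constant, give the limiting fixation probability on some sequence of weighted graphs. They are those with $0\le b\le 2a$ in the BD process, and those with $a=b\ge0$ in the DB process.
\end{abstract}

\section{Introduction}

\subsection{Background}

In the process of \citet{moran}, every individual may replace every other. \citet{lhn} placed the individuals on the vertices of a graph and showed that the graph can change the strength of selection. When only the birth rate depends on the type, there are BD \emph{strong amplifiers}, on which an advantageous mutant fixes with probability tending to one. They exist among directed graphs \citep{galanis}, simple graphs \citep{giak,goldberg} and weighted graphs \citep{pav,tk21}. Under DB updating, amplification is possible but limited \citep{allen,tk20,svoboda}. The role of the update rule is examined further by \citet{marrec} and \citet{dew}.

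When the types differ in a single rate, it is clear which of them is the fitter. Many mutations, however, trade fecundity against survival. To describe them, \citet{kkk} gave the mutant both a birth fitness $r$ and a death propensity $d$, and studied the resulting processes on regular graphs. A large well-mixed population sees only the ratio $r/d$. For frequency-dependent fitnesses $r=1+\psi_1(x)/N$ and $d=1+\psi_2(x)/N$, its fixation probability is approximated by the solution of
\begin{equation}\label{ode}
f''+(a\psi_1-b\psi_2)f'=0,\qquad f(0)=0,\quad f(1)=1,
\end{equation}
with $(a,b)=(1,1)$; see \citet{cs}.

Our starting point is the work of \citet{ds} on the star, a graph that \citet{hbr} had studied with selection on one step at a time. For the BD process they derived \eqref{ode} with $(a,b)=(2,1)$. For the DB process they proved that selection disappears at leading order. The factor $2$ multiplies birth but not death, so $2\psi_1-\psi_2$ and $\psi_1-\psi_2$ can have opposite signs. A graph can therefore change which type is favoured. Reversals of selection are known in populations of fluctuating size \citep{constable}, but here the size is fixed and the graph alone is responsible. This raises two questions. Which mutants can be made to win by a choice of graph? Which pairs $(a,b)$ can occur in \eqref{ode}?

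We answer both questions for undirected weighted graphs without loops. In the DB process with constant fitnesses, the dividing line is $r=d$ on every graph, and on this line the fixation probability has a closed form (Theorem~\ref{thDB}). In the BD process there is a zero--one law (Theorem~\ref{thBD} and Corollary~\ref{cor}). If $r\le\min(1,d)^2$, a uniformly placed mutant fixes with probability at most $1/N$ on every graph. Otherwise it fixes with probability tending to one on suitable graphs. For instance, a gain of one percent in birth fitness can outweigh a thousandfold increase in death propensity. In part of this region, namely for $d<1$ and $r>d^{3/2}$, we obtain the same conclusion without weights (Theorem~\ref{thSimple}). Finally, the possible coefficients in \eqref{ode} fill the cone $0\le b\le2a$ in the BD process and the ray $a=b\ge0$ in the DB process (Theorem~\ref{thODE}).

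Several of our tools have precedents. Linear potentials weighted by degrees appear in \citet{ars} and \citet{diaz}, and product martingales in \citet{monk}. Blocks joined by very light edges are used by \citet{pav}, \citet{allen} and \citet{svoboda}. One of our blocks is an undirected relative of the funnel of \citet{lhn}. The attachment of many leaves to a small selective core follows \citet{giak}, \citet{goldberg} and \citet{tk21}. Their cores are designed for selection on birth alone, whereas ours must favour a type that loses in a well-mixed population.

\subsection{Outline}

Section~\ref{secModel} defines the processes. Section~\ref{secDir} treats the direction of selection, and Section~\ref{secODE} the continuous approximations. Section~\ref{secStar} describes the weighted construction, which is a star whose center is itself a graph. The longer proofs are in the appendices.

\subsection{On the notation}

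A configuration is the set $K$ of vertices occupied by mutants, and $\sigma_u\in\{0,1\}$ is the indicator of $u\in K$. The generator of a Markov chain is written $\LL$. We say that $u$ \emph{replaces} $v$ when an offspring of the individual at $u$ takes the vertex $v$. The number of vertices of a graph $H$ is $|H|$.

\section{Evolutionary dynamics on weighted graphs}\label{secModel}

\subsection{Preliminaries}

A \emph{graph} $G$ consists of a set $V$ of $N\ge2$ vertices and weights $w_{uv}=w_{vu}\ge0$, with $w_{uu}=0$, such that the edges of positive weight connect $V$. It is \emph{simple} if all weights are $0$ or $1$. We put $s_u=\sum_v w_{uv}$.

Residents have birth fitness and death propensity equal to $1$. In the configuration $K$, mutants have birth fitness $r=\varphi_1(|K|/N)$ and death propensity $d=\varphi_2(|K|/N)$, where $\varphi_1,\varphi_2:[0,1]\to(0,\infty)$ are smooth.

\subsection{The BD and DB processes}

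In the BD process, a parent is drawn from the whole population in proportion to birth fitness. The neighbour that it replaces is drawn in proportion to edge weight times death propensity. In the DB process, the individual that dies is drawn from the whole population in proportion to death propensity. The neighbour that replaces it is drawn in proportion to edge weight times birth fitness.

Fixation probabilities are unchanged if we pass to continuous time and let $u$ replace $v$ at rate
\begin{equation}\label{rates}
\frac{w_{uv}}{s_u}\,\frac{r^{\sigma_u}d^{\sigma_v}}{D_u}\quad\text{(BD)},
\qquad\qquad
\frac{w_{uv}}{s_v}\,\frac{r^{\sigma_u}d^{\sigma_v}}{F_v}\quad\text{(DB)}.
\end{equation}
Here $D_u=s_u^{-1}\sum_z w_{uz}d^{\sigma_z}$ and $F_v=s_v^{-1}\sum_z w_{vz}r^{\sigma_z}$ are local averages. Multiplying all weights by a constant does not affect these rates. For constant fitnesses, exchanging the two types replaces $(r,d)$ by $(1/r,1/d)$, up to a change of time unit.

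Let $p_G(K)$ be the probability that the mutants fix when starting from $K$. The \emph{invasion probability} is $\rho_G=N^{-1}\sum_u p_G(\{u\})$. In a well-mixed population, where parent and replaced individual are both drawn from the whole population, constant fitnesses $r\neq d$ give the invasion probability $(1-d/r)/(1-(d/r)^N)$. This is bounded away from zero if $r>d$ and exponentially small if $r<d$.

\begin{definition}
Let $r\ne d$ be constants. A sequence of graphs with $N\to\infty$ \emph{reverses selection} at $(r,d)$ if either $r<d$ and $N\rho_G\to\infty$, or $r>d$ and $N\rho_G\to0$.
\end{definition}

\section{The direction of selection}\label{secDir}

\subsection{The DB process}

Let $W=\frac12\sum_u s_u$ be the total edge weight, and define
\[
\Phi(K)=\sum_{u\in K}s_u+(r-1)\sum_{\{u,v\}\subset K}w_{uv}.
\]

\begin{theorem}\label{thDB}
Consider the DB process on any graph, with constant birth fitness $\varphi_1\equiv r$. If $\varphi_2\le r$ on $[0,1]$, then
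\[
p_G(K)\ge\frac{\Phi(K)}{(1+r)W}\qquad\text{for every }K\subset V.
\]
If $\varphi_2\ge r$, the opposite inequality holds, so there is equality when $\varphi_2\equiv r$. For constant $\varphi_2\equiv d$, the difference $\rho_G-2/((1+r)N)$ has the same sign as $r-d$.
\end{theorem}

\begin{proof}
Since there are no loops, $F_v$ does not depend on $\sigma_v$, and
\[
\Phi(K\cup\{v\})-\Phi(K\setminus\{v\})=s_v+(r-1)\sum_{z\in K}w_{vz}=s_vF_v.
\]
This increment cancels the denominator in \eqref{rates}. Hence
\begin{equation}\label{identity}
\LL\Phi(K)=(r-d)\sum_{u\in K,\ v\notin K}w_{uv}.
\end{equation}
We have $\Phi(\emptyset)=0$ and $\Phi(V)=(1+r)W$, so optional stopping gives the inequalities. They are strict for constant $d\ne r$ and $\emptyset\ne K\ne V$, because the sum in \eqref{identity} is then positive. Finally, the average of $\Phi(\{u\})$ over $u$ is $2W/N$.
\end{proof}

\subsection{The BD process}

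We begin with the mutants whose standing no graph can change.

\begin{proposition}\label{barrier}
Consider the BD process on any graph, and let $\pi(K)=\sum_{u\in K}s_u^{-1}/\sum_{u\in V}s_u^{-1}$.
\begin{enumerate}
\item[i)] If $\varphi_1\le\min(1,\varphi_2)^2$ on $[0,1]$, then $p_G\le\pi$ and $\rho_G\le1/N$.
\item[ii)] If $\varphi_1\ge\max(1,\varphi_2)^2$ on $[0,1]$, then $p_G\ge\pi$ and $\rho_G\ge1/N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Up to a positive constant, $\LL\pi(K)$ equals
\[
\sum_{u\in K,\ v\notin K}\frac{w_{uv}}{s_us_v}\left(\frac r{D_u}-\frac d{D_v}\right).
\]
Both $D_u$ and $D_v$ lie between $1$ and $d$. In case i), $r/D_u\le\min(1,d)\le d/D_v$. In case ii), $r/D_u\ge\max(1,d)\ge d/D_v$. Optional stopping gives the result.
\end{proof}

The proof bounds the local averages by their extreme values on every edge at once. Our main theorem, proved in Appendix~\ref{appStar}, shows that the resulting conditions are nevertheless sharp.

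\begin{theorem}\label{thBD}
For every $\theta\in[0,2]$ there are weighted graphs $G_N$, with $|G_N|=N$, such that the following holds in the BD process for every fixed pair of fitness functions.
\begin{enumerate}
\item[i)] If $\varphi_1>\varphi_2^{\theta}$ on $[0,1]$, then $\rho_{G_N}\to1$.
\item[ii)] If $\varphi_1<\varphi_2^{\theta}$ on $[0,1]$, then $\rho_{G_N}\le2^{-N}$ for all large $N$.
\end{enumerate}
\end{theorem}

The graphs depend on $\theta$ but not on the fitnesses. Taking $\theta=0$ and $\theta=2$, and using Theorem~\ref{thDB} and Proposition~\ref{barrier}, we obtain the following.

\begin{corollary}\label{cor}
Let $r,d>0$ be constants.
\begin{enumerate}
\item[i)] In the BD process, the supremum of $\rho_G$ over weighted graphs with $N$ vertices tends to $1$ if $r>\min(1,d)^2$. Otherwise it is at most $1/N$.
\item[ii)] For $r\ne d$, some sequence of weighted graphs reverses selection in the BD process if and only if $r$ lies strictly between $1$ and $d^2$.
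\item[iii)] No sequence of graphs reverses selection in the DB process.
\end{enumerate}
\end{corollary}

\subsection{The BD process on simple graphs}

Almost certain fixation of a deleterious mutant does not require weights.

\begin{theorem}\label{thSimple}
Let $d<1$ and $r>d^{3/2}$ be constants. There is a sequence of simple graphs, with $N\to\infty$, along which the BD invasion probability tends to $1$.
\end{theorem}

For example, take $r=1/5$ and $d=1/4$. The invasion probability is of order $(4/5)^N$ in a well-mixed population, and it is less than $5/(3N)$ on every graph under DB updating. Under BD updating on suitable simple graphs it tends to one.

The mechanism is as follows. Take a star, and give each of its outer vertices many further neighbours that copy its type but hardly influence it. An outer vertex $u$ then has $D_u\approx d^{\sigma_u}$. This contributes a factor $r/d^2$ to the ratio of mutant to resident transmission into the center. Transmission out of the center contributes $r/d$, and the product is $r^2/d^3$. Appendix~\ref{appSimple} makes this precise and embeds such a star in a graph where almost every vertex is a good starting point.

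\section{Classifying the continuous approximations}\label{secODE}

Let $p_G[x]$ be the fixation probability when each vertex is initially a mutant with probability $x$, independently of the others.

\begin{definition}
A sequence of graphs with $N\to\infty$ has \emph{coefficients} $(a,b)\in\mathbb R^2$ if the following holds for all smooth $\psi_1,\psi_2$ and all $x\in[0,1]$. With $\varphi_i=1+\psi_i/N$, we have $p_G[x]\to f(x)$, where $f$ solves \eqref{ode}, that is,
\[
f(x)=\frac{\int_0^x e^{-\int_0^y(a\psi_1-b\psi_2)}\,dy}{\int_0^1 e^{-\int_0^y(a\psi_1-b\psi_2)}\,dy}.
\]
\end{definition}

\begin{theorem}\label{thODE}
There is a sequence of weighted graphs with coefficients $(a,b)$
\begin{enumerate}
\item[i)] for the BD process, if and only if $0\le b\le2a$;
\item[ii)] for the DB process, if and only if $a=b\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of necessity]
Take $\psi_1,\psi_2$ constant. Then $f(1/2)\ge1/2$ if and only if $a\psi_1-b\psi_2\ge0$.

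In the BD process, let $\psi_1>2\max(0,\psi_2)$. Proposition~\ref{barrier} gives $p_G[x]\ge x$ for large $N$, so $a\psi_1-b\psi_2\ge0$. Letting $(\psi_1,\psi_2)$ tend to $(0,-1)$ and to $(2,1)$, we get $b\ge0$ and $2a\ge b$.

In the DB process, let $\psi_1>\psi_2$. Theorem~\ref{thDB} gives $p_G[x]\ge(2x+(r-1)x^2)/(1+r)$, and the right side tends to $x$. Thus $a\psi_1-b\psi_2\ge0$ on the half-plane $\psi_1>\psi_2$, which forces $a=b\ge0$.
\end{proof}

Sufficiency is proved in Appendix~\ref{appStar}.

\section{Stars with a structured center}\label{secStar}

\subsection{Blocks and their gains}

A \emph{block} is a graph with a distinguished vertex, its root. Join the roots $u,v$ of two blocks by an edge of weight $\eps$, and suppose that one block is entirely mutant and the other entirely resident. By \eqref{rates}, as $\eps\to0$ the rate at which $u$ replaces $v$ is asymptotic to $\eps c_{uv}\kappa$ if $u$ is the mutant, and to $\eps c_{uv}\bar\kappa$ if $u$ is the resident, where
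\begin{equation}\label{link}
(c_{uv},\kappa,\bar\kappa)=(1/s_u,\ r/d,\ d)\quad\text{(BD)},\qquad
(c_{uv},\kappa,\bar\kappa)=(1/s_v,\ r,\ d/r)\quad\text{(DB)}.
\end{equation}
By rescaling the weights inside one block, we can give $c_{uv}/c_{vu}$ any positive value without changing the dynamics of either block in isolation.

For constant fitnesses, let $h_H(r,d)$ be the fixation probability in the block $H$ of a single mutant at its root. The corresponding probability for a single resident is $\bar h_H(r,d)=h_H(1/r,1/d)$. The \emph{gain} of $H$ is
\[
Z_H(r,d)=\frac{\kappa\,h_H}{\bar\kappa\,\bar h_H}.
\]
Fix $\Lambda>1$. A positive function $Z$ on $[1/\Lambda,\Lambda]^2$ is \emph{attainable with $m$ vertices} if $\log Z$ is a uniform limit of functions $\log Z_H$ with $|H|=m$. It is \emph{attainable} if this holds for some $m$.

\begin{proposition}\label{gains}
The following hold on $[1/\Lambda,\Lambda]^2$.
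\begin{enumerate}
\item[i)] Let $P=r/d^2$ in the BD process and $P=(r/d)^2$ in the DB process. Then $P$ is attainable with $m$ vertices for every $m\ge3$.
\item[ii)] In either process, if $Z_1$ and $Z_2$ are attainable, then so is $Z_1^2Z_2$.
\item[iii)] In the BD process, for every integer $L\ge1$ there is an attainable $Q$ with
\[
|\log Q-(2L+3)\log r|\le5|\log d|.
\]
\item[iv)] Let $\theta\in[0,2]$ in the BD process, or $\theta=1$ in the DB process, and let $\delta>0$. There are arbitrarily large numbers $A$ for which some attainable $Z$ satisfies
\[
|\log Z-A\log(r/d^\theta)|\le\delta A|\log d|.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{appGains}.
\end{proof}

\subsection{The reduced star}

We will join a central block to $M$ identical peripheral units by light edges. In the limit, the state consists of the type of the center and the number $j$ of mutant units. A resident center turns mutant at a rate $j\alpha_j$, and a mutant center turns resident at a rate $(M-j)\bar\alpha_j$. A mutant center increases $j$ at a rate $\eta(M-j)\beta_j$, and a resident center decreases $j$ at a rate $\eta j\bar\beta_j$. Here $\eta$ is set by the scale of the weights in the center.

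As $\eta\to0$, the center equilibrates between changes of $j$, with odds $j\alpha_j:(M-j)\bar\alpha_j$ of being mutant. By Lemma~\ref{scales} below, the fixation probability from $j$ converges, for either type of the center, to
\begin{equation}\label{star}
P_j=\frac{\sum_{i=0}^{j-1}\prod_{l=1}^i\gamma_l^{-1}}{\sum_{i=0}^{M-1}\prod_{l=1}^i\gamma_l^{-1}},
\qquad\text{where}\quad\gamma_l=\frac{\alpha_l\beta_l}{\bar\alpha_l\bar\beta_l}.
\end{equation}
The gain of the center enters every $\gamma_l$. In this way a negligible fraction of the population sets the direction of selection for all of it.

\section{Discussion}

The two update rules differ in whether the graph can decide which type is fitter. In the DB process, the local competition for a vacant vertex is absorbed exactly by the quadratic term of $\Phi$, and only the sign of $r-d$ remains. In the BD process, the graph can set the relative importance of death and birth anywhere between $0$ and $2$. The complete graph and the star correspond to the values $1$ and $1/2$.

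Three limitations should be noted. First, Theorem~\ref{thDB} assumes a constant birth fitness, although the death propensity may depend on the frequency. Second, our constructions separate time scales, and we give no useful bounds on their sizes or fixation times. Third, the sharp threshold in Corollary~\ref{cor} is proved with weights. For simple graphs and $d<1$, our results show that invasion is unlikely when $r\le d^2$ and can be almost certain when $r>d^{3/2}$. We do not settle the range in between, nor whether simple graphs allow almost certain invasion when $1<r<d$.

\begin{appendices}

\section{Two lemmas on finite Markov chains}\label{appLemmas}

Both lemmas are standard. For the first, let $q_n$ be transition rates on a fixed finite set with two absorbing states $\mathbf0$ and $\mathbf1$, and let $h_n(x)$ be the probability of absorption at $\mathbf1$. Suppose that $\eps_n\to0$, that $q_n\to q$, and that $q_n(x,y)/\eps_n\to q'(x,y)<\infty$ whenever $q(x,y)=0$.

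We call $q$ the \emph{fast chain}. For each of its closed classes $R$, let $\mu_R$ be the stationary law, and let $\nu_x(R)$ be the probability of ending in $R$ from $x$. The \emph{reduced chain} jumps from $R$ to $R'\ne R$ at rate $\sum_{x\in R,\,y\notin R}\mu_R(x)q'(x,y)\nu_y(R')$.

\begin{lemma}\label{scales}
Suppose that the reduced chain is almost surely absorbed at $\{\mathbf0\}$ or $\{\mathbf1\}$, and let $h^*(R)$ be the probability of the latter. Then $h_n(x)\to\sum_R\nu_x(R)h^*(R)$.
\end{lemma}

\begin{proof}
Any limit point $h$ of $(h_n)$ is harmonic for $q$. It is therefore constant on each $R$, and $h(x)=\sum_R\nu_x(R)h(R)$. Let $\mu_{R,n}$ be the stationary law of the rates $q_n$ restricted to $R$, so that $\mu_{R,n}\to\mu_R$. Sum the equations $\sum_yq_n(x,y)(h_n(y)-h_n(x))=0$ over $x\in R$ with weights $\mu_{R,n}(x)$. The terms with $y\in R$ cancel. Dividing by $\eps_n$ and passing to the limit shows that $h$ is harmonic for the reduced chain. Hence $h(R)=h^*(R)$.
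\end{proof}

The lemma applies along any convergent sequence of fitness values. For a fixed vertex set, the limits obtained from it are therefore uniform over all fitness functions with values in $[1/\Lambda,\Lambda]$.

\begin{lemma}\label{robust}
Consider two chains on the same $n$ states, each stopped on reaching either of two disjoint sets, which happens almost surely. If corresponding rates agree up to a factor $e^{\pm t}$, then the probabilities of stopping in the first set agree up to a factor $e^{\pm2nt}$.
\end{lemma}

\begin{proof}
By the spanning forest formula \citep[Chapter~6, Section~3]{fw}, each such probability is a ratio of two sums of products of at most $n$ rates.
\end{proof}

Changing $\log r$ and $\log d$ by at most $t$ changes each rate in \eqref{rates} by at most a factor $e^{3t}$, whatever the weights. So Lemma~\ref{robust} controls the effect of frequency dependence inside a block in terms of its number of vertices alone.

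\section{Proof of Proposition~\ref{gains}}\label{appGains}

\subsection*{Part i)}

In the BD process, join the root by a single edge of weight $\eps$ to a complete graph on $m-1$ vertices with unit weights. In the fast chain the root keeps replacing its neighbour and is never replaced. Thus $h,\bar h\to1$, and the gain tends to $\kappa/\bar\kappa=r/d^2$.

In the DB process, join the root $o$ to a vertex $o'$ with weight $1$, and to $m-2$ further vertices with weight $\eps$. In the fast chain these further vertices copy $o$ and never replace it. The outcome is decided by whichever of $o,o'$ dies first. Thus $h\to1/(1+d)$ and $\bar h\to d/(1+d)$, and the gain tends to $(r^2/d)/d$.

\subsection*{Part ii)}

Join the roots $o_1,o_2$ of blocks $H_1,H_2$ by an edge of weight $\eps$, and take $o_1$ as the new root. Write $h_i=h_{H_i}$ and $\eta=c_{o_1o_2}/c_{o_2o_1}$. In the limit $\eps\to0$, the mutant must first take over $H_1$, and must then convert $H_2$ before $H_2$ converts $H_1$. Lemma~\ref{scales} and \eqref{link} give
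\[
h\to h_1\,\frac{\eta\kappa h_2}{\eta\kappa h_2+\bar\kappa\bar h_1},
\qquad
\bar h\to\bar h_1\,\frac{\eta\bar\kappa\bar h_2}{\eta\bar\kappa\bar h_2+\kappa h_1}.
\]
If we then let $\eta\to0$, the gain tends uniformly to
\[
\left(\frac{\kappa}{\bar\kappa}\right)^3\left(\frac{h_1}{\bar h_1}\right)^2\frac{h_2}{\bar h_2}=Z_{H_1}^2Z_{H_2}.
\]

\subsection*{Part iii)}

Take a tree with root $o$ at depth $0$, in which each vertex at depth $j<L$ has $k_j$ children. It has $n=k_0\cdots k_{L-1}$ vertices at depth $L$. Give all of these one common child $z$, at depth $L+1$. Give $o$ a parent $g$ at depth $-1$, and give $g$ a parent $g'$ at depth $-2$. Set $w_{gg'}=1$. For each vertex at depth $-1,\dots,L$, let the edges to its children have equal weights, whose sum is $\eps$ times the weight of the edge to its parent.

Call it a \emph{descent} when a vertex of depth at least $-1$ replaces one of its children. Descents have rate $O(\eps)$. In the fast chain, each vertex at depth $-1,\dots,L$ sends all its offspring to its parent, $g'$ sends its offspring to $g$, and $z$ sends its offspring to depth $L$. Let $p_\eps$ be the fixation probability on this graph.

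\emph{An upper bound.} Suppose that all mutants have depth at most $j$, where $-1\le j\le L$. This remains true until the first descent. In particular $z$ remains resident, and its descendants can occupy every vertex through replacements whose rates are bounded below. The time to extinction or to the first descent thus has bounded mean, and a descent comes first with probability $O(\eps)$. After a descent all mutants have depth at most $j+1$. By induction,
\begin{equation}\label{depth}
p_\eps(K)=O(\eps^{L+1-j})\qquad\text{if all vertices of $K$ have depth at most $j$.}
\end{equation}
The same argument with the types exchanged shows that $p_\eps(K)\to1$ if $z\in K$.

\emph{The leading term.} Suppose that $K$ has a unique deepest vertex $u$, at depth $j\ge0$. We show by downward induction on $j$ that $\hat p(K)=\lim_{\eps\to0}\eps^{-(L+1-j)}p_\eps(K)$ exists, uniformly in $(r,d)$. For $j=L+1$ the limit is $1$.

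Let $j\le L$. In the fast chain, $u$ is replaced after an exponential time $T$ with rate
\[
\lambda_j=k_j\quad(j<L),\qquad\lambda_L=\frac d{n-1+d}\le1,
\]
and all other vertices of depth at least $j$ stay resident. If $u$ is replaced before any descent, then \eqref{depth} bounds the fixation probability by $O(\eps^{L+2-j})$. A first descent made earlier by a vertex other than $u$ has probability $O(\eps)$ and leaves all mutants at depth at most $j$. It therefore also contributes $O(\eps^{L+2-j})$. The vertex $u$ itself makes descents at rate $\eps rd^{-\sigma_v}(1+O(\eps))$, where $v$ is its parent. Hence
\begin{equation}\label{recursion}
\hat p(K)=\mathbb E\int_0^T r\,d^{-\sigma_v(t)}\operatorname*{avg}_{u'\text{ child of }u}\hat p(K_t\cup\{u'\})\,dt,
\end{equation}
where $K_t$ is the fast chain started at $K$. This completes the induction.

\emph{Choice of the branching numbers.} We have
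\[
\mathbb E\int_0^Tr\,d^{-\sigma_v(t)}\,dt=\frac r{\lambda_j}\bigl(1+(d^{-1}-1)\omega\bigr),
\]
where $\omega$ is the probability that $v$ is a mutant just before $T$. For $j\ge1$, until time $T$ the vertex $v$ turns mutant at rate $r$ and turns resident at rate $k_{j-1}-1$. Whatever its initial type,
\[
\omega\le\frac{r+\lambda_j}{r+\lambda_j+k_{j-1}-1}.
\]
For $K=\{o\}$, the parent $g$ stays resident until $o$ reproduces, so $\omega\le r/k_0$. Choosing $k_{L-1},k_{L-2},\dots,k_0$ large, in this order, makes all these bounds and $1/n$ as small as we wish. Moreover,
\[
\prod_{j=0}^L\frac r{\lambda_j}=\frac{r^{L+1}}d\left(1+\frac{d-1}n\right).
\]
On $[1/\Lambda,\Lambda]$, both $|d-1|$ and $|d^{-1}-1|$ are at most $\Lambda|\log d|$. Iterating \eqref{recursion}, we can therefore arrange that
\[
|\log\hat p(\{o\})-(L+1)\log r|\le\tfrac32|\log d|
\]
throughout $[1/\Lambda,\Lambda]^2$. Apply this at $(r,d)$ and at $(1/r,1/d)$. The powers of $\eps$ cancel in the gain, and $\kappa/\bar\kappa=r/d^2$. The limiting gain $Q$ satisfies the required bound.

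\subsection*{Part iv)}

By repeated use of ii), $\prod_{i=1}^nX_i^{2^{n-i}}$ is attainable whenever $X_1,\dots,X_n$ are. Put $T=2^n-1$. In the DB process, take $Z=P^T$ and $A=2T$.

In the BD process, choose $\ell=2L+3\ge10/\delta$ and take $Q$ from iii). The binary expansion of $p$ shows that $Z=P^pQ^{T-p}$ is attainable for every integer $0\le p\le T$. With $A=p+\ell(T-p)\ge T$, we have
\[
|\log Z-A\log r+2p\log d|\le5(T-p)|\log d|\le\tfrac12\delta A|\log d|.
\]
As $p$ runs from $0$ to $T$, the ratio $2p/A$ increases from $0$ to $2$ in steps of at most $2\ell/T$. For $T\ge4\ell/\delta$, some $p$ gives $|2p/A-\theta|\le\delta/2$. \qed

\section{Proofs of Theorems~\ref{thBD} and~\ref{thODE}}\label{appStar}

\begin{proof}[Proof of Theorem~\ref{thBD}]
For $k\ge4$, let $\mathcal F_k$ be the set of pairs of fitness functions with values in $[1/k,k]$, with $k$-Lipschitz logarithms, and with $|\log(\varphi_1/\varphi_2^\theta)|\ge1/k$ on $[0,1]$. Each pair covered by the theorem belongs to $\mathcal F_k$ for all large $k$.

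Fix $k$. Apply Proposition~\ref{gains}~iv) with $\Lambda=k$ and $\delta=1/(2k\log k)$. For arbitrarily large $A$ we obtain a block $C$, with root $o$, such that for every pair in $\mathcal F_k$ and every $x$,
\begin{equation}\label{large}
|\log Z_C(\varphi_1(x),\varphi_2(x))|\ge\frac A{2k}-1,
\end{equation}
and this logarithm has the sign of $\varphi_1-\varphi_2^\theta$.

Add two vertices $g,g'$ and $M=N-|C|-2$ peripheral vertices. Join each peripheral vertex to $o$ with weight $\eps$ and to $g$ with weight $1$. Join $g$ to $g'$ with weight $\eps^{-2}$.

Let $\eps\to0$. The vertex $g$ replaces peripheral vertices at rate $O(\eps^2)$, which affects neither the fast nor the reduced chain. In the fast chain the peripheral types are frozen and $C$ becomes homogeneous. There is exactly one closed class for each choice of these types, because $g$ and $g'$ can always acquire the type of a given peripheral vertex.

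The reduced chain is that of Section~\ref{secStar}, with $\eta=1/s_o$. By \eqref{rates}, $\beta_j$ and $\bar\beta_j$ lie in $[k^{-2},k^2]$. Up to factors in the same interval, $\alpha_j$ and $\bar\alpha_j$ are averages of the probabilities that a mutant, respectively a resident, at $o$ takes over $C$ in the fast chain. During such an attempt there are at most $2^{|C|+2}$ states, and the mutant frequency is within $(|C|+2)/N$ of $j/N$. By Lemma~\ref{robust}, for large $N$ these probabilities are within a factor $2$ of $h_C$ and $\bar h_C$, evaluated at $(\varphi_1(j/N),\varphi_2(j/N))$. Hence
\[
|\log\gamma_j-\log Z_C(\varphi_1(j/N),\varphi_2(j/N))|
\]
is bounded by a constant that depends only on $k$.

By \eqref{large}, we can choose $A$, and then $N_k$, so that for $N\ge N_k$ we have $M/N\ge1-1/k$, all $\gamma_j\ge k$ in case i), and all $\gamma_j\le1/k$ in case ii). Formula \eqref{star} then gives $P_1\ge1-1/k$ in case i) and $P_1\le k^{-(M-1)}$ in case ii).

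A mutant that does not start at a peripheral vertex leads to $j=0$. So for each $N\ge N_k$ we can choose $\eta$, and then $\eps$, such that
\[
\left|\rho_G-\frac MN\,P_1\right|\le3^{-N}\qquad\text{for all pairs in }\mathcal F_k.
\]
Take $N_k$ increasing, and use this graph as $G_N$ for $N_k\le N<N_{k+1}$. Since $k\to\infty$ as $N\to\infty$, both conclusions follow.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thODE}]
Fix $B$, and consider all $\psi_1,\psi_2$ with $C^1$ norms at most $B$. It suffices to find arbitrarily large graphs for which $|p_G[x]-f(x)|$ is as small as we wish, uniformly over these functions and over $x$. A diagonal argument in $B$ then gives the required sequence.

Take $\Lambda=2$ and a small $\delta>0$. If $a>0$, take $Z$ from Proposition~\ref{gains}~iv) with $\theta=b/a$ and $A$ large, and put $m=\lceil A/a\rceil$. If $a=b=0$, take $Z=P$ and $m$ large. In both cases we can arrange that $m\ge3$ and
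\begin{equation}\label{product}
\frac1m\log(ZP)=a\log r-b\log d+O(\delta)\bigl(|\log r|+|\log d|\bigr).
\end{equation}
Constants in $O(\delta)$ depend only on $a$ and $B$. The other implied constants below may also depend on the sizes of the blocks.

Let $Z$ be attainable with $m_0$ vertices, and put $N=m_0+mM$. Choose a block $C$ with $m_0$ vertices and $|\log Z_C-\log Z|\le N^{-2}$. Choose a block $H$ with $m$ vertices, as in the proof of Proposition~\ref{gains}~i), with $|\log Z_H-\log P|\le N^{-2}$. Join the root of $C$ to the roots of $M$ copies of $H$ by edges of weight $\eps$.

As $\eps\to0$ we obtain the reduced star, and as $\eta\to0$ we obtain \eqref{star}. While an immigrant attempts to take over one block, the mutant frequency is $j/M+O(1/N)$, so the fitnesses vary by $O(N^{-2})$. By \eqref{link}, Lemma~\ref{robust} and \eqref{product},
\begin{align*}
\log\gamma_j&=\log(Z_CZ_H)\bigl(\varphi_1(j/M),\varphi_2(j/M)\bigr)+O(N^{-2})\\
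&=\frac1M\bigl[(a\psi_1-b\psi_2)(j/M)+O(\delta)\bigr]+O(M^{-2}).
\end{align*}
Comparing the sums in \eqref{star} with integrals gives $P_j=f(j/M)+O(\delta)+O(1/M)$.

It remains to find the number $J$ of mutant copies of $H$ at the end of the initial fast phase. Consider first the limit in which the light edges inside $H$ tend to zero. In the BD process each copy takes the initial type of its root. In the DB process it takes the common type of $o$ and $o'$ if they agree. If they disagree, it becomes mutant with conditional probability $1/(1+d)=1/2+O(1/N)$, given the history before the deciding replacement. In both cases $\mathbb E(J/M-x)^2=O(1/M)$, by orthogonality of martingale differences. By Lemma~\ref{scales}, this remains true if the light edges inside $H$ are chosen light enough, given $N$ and $C$.

Choosing $\eta$ and then $\eps$ small, we conclude that $p_G[x]=f(x)+O(\delta)+O(M^{-1/2})$. Now take $\delta$ small and then $M$ large.
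\end{proof}

\section{Proof of Theorem~\ref{thSimple}}\label{appSimple}

Fix an integer $m\ge1$ and let $n$ be large. In this appendix $c$, $C$ and implied constants are positive and depend only on $r$, $d$ and $m$. Note that $d\le D_u\le1$ for every vertex $u$.

A \emph{module} $U$ is the following simple graph.
\begin{itemize}
\item A \emph{hub} $o$ is adjacent to $n^7$ \emph{spokes}.
\item Each spoke is adjacent to $n^6$ \emph{followers} of its own, and the hub is adjacent to $n^8$ followers of its own. The hub, the spokes and the followers form the \emph{core}.
\item There are $k=n^{18}$ \emph{centers}. Each is adjacent to all the followers and to $m$ \emph{leaves} of its own.
\end{itemize}
The graph $G$ consists of $R$ copies of $U$ and $t$ \emph{connectors}, each adjacent to every center of every copy. We choose $n$, then $t$, and then $R$, each sufficiently large.

We first study the core, then one module, and then the whole graph.

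\begin{lemma}\label{core}
Suppress reproduction from centers into the core, and let the types of the centers vary in an arbitrary non-anticipating way. For large $n$ the following hold.
\begin{enumerate}
\item[i)] A single mutant at a follower of a spoke takes over the core with probability at least $cn^{-12}$.
\item[ii)] A single resident at any follower takes over the core with probability at most $e^{-cn^7}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $r^2>d^3$, we can fix $\gamma$ with $d^2/r<\gamma<r/d$. For a spoke or hub $v$, let $y_v$ be the fraction of mutants among its followers, and put $\delta_v=|\sigma_v-y_v|$. Let $D=1+(d-1)y_o$. Then $D_o=D+O(1/n)$, and $D_u=d^{\sigma_u}+O(\delta_u+1/n)$ for each spoke $u$. Define
\[
\Psi=\sum_{u\text{ spoke}}\left(\sigma_u-\frac{\delta_u}n\right)+\frac{\gamma\sigma_o}{n^2D}-\frac{\delta_o}{n^3}.
\]
Multiply all rates by $n^6$. We compute the drift of $\Psi$ edge by edge.

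\emph{A spoke $u$ and the hub.} Suppose that $u$ is mutant and $o$ is resident. Then $u$ replaces $o$ at rate $r/d+O(\delta_u+1/n)$, which increases $\Psi$ by $(\gamma+O(1/n))/(n^2D)$. Also $o$ replaces $u$ at rate $(d+O(1/n))/(n^2D)$, which decreases $\Psi$ by $1+O(1/n)$. If instead $u$ is resident and $o$ is mutant, the two rates are $d+O(\delta_u+1/n)$ and $(r+O(1/n))/(n^2D)$, and the jumps have the opposite signs. The drifts in the two cases are
\[
\frac{\gamma r/d-d+O(\delta_u+1/n)}{n^2D}
\qquad\text{and}\qquad
\frac{r-\gamma d+O(\delta_u+1/n)}{n^2D}.
\]
Both are at least $n^{-2}(c-C\delta_u)$. The sum of rate times squared jump over these two replacements is $O(n^{-2})$.

\emph{A spoke $u$ and its followers.} The spoke converts followers at total rate at least $cn^6\delta_u$, and each conversion increases $\Psi$ by $n^{-7}$. This gives a drift of at least $c\delta_u/n$. The followers convert $u$ at total rate $O(n^{-6}\delta_u)$, with jumps of size at most $2$.

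\emph{The hub and its followers.} The hub converts followers at total rate at least $cn^6\delta_o$. Each conversion increases the last term of $\Psi$ by $n^{-11}$. It does not decrease the middle term, because that term vanishes when $\sigma_o=0$, while $D$ decreases when $\sigma_o=1$. This gives a drift of at least $cn^{-5}\delta_o$. The followers convert the hub at total rate $O(n^{-4}\delta_o)$, with jumps $O(n^{-2})$.

For $|z|\le1$ we have $e^{-z}-1\le-z+z^2$, and for $0\le z\le1$ we have $e^{-z}-1\le-z/2$. Hence, for small $\lambda>0$,
\begin{align*}
\frac{\LL e^{-\lambda\Psi}}{\lambda e^{-\lambda\Psi}}\le{}&
\sum_{u:\,\sigma_u\ne\sigma_o}\frac{C\lambda-c}{n^2}
+\sum_u\delta_u\left(\frac C{n^2}-\frac cn\right)
+\delta_o\left(\frac C{n^6}-\frac c{n^5}\right),
\end{align*}
where the sums run over spokes. So $e^{-\lambda\Psi}$ is a supermartingale for a fixed small $\lambda$ and all large $n$. Since $\Psi=0$ on the resident core, the residents take over with probability at most $e^{-\lambda\Psi}$, evaluated at the initial state.

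In ii), initially $\Psi\ge n^7-1$. In i), with probability at least $cn^{-12}$ the follower replaces its spoke before being replaced by it, and then $\Psi\ge1/2$.
\end{proof}

We next consider one module, with all replacements between centers and connectors ignored. The connectors still affect the internal rates, through the averages $D_v$ at the centers, and they do so only through the number of mutant connectors. We treat this number as a control chosen by an adversary. Let $g(K)$ be the least probability that the mutants take over $U$ from $K\subset U$, and let $T(K)$ be the greatest expected time for $U$ to become homogeneous.

There are finitely many states and controls, and every stationary policy leads to absorption. By the theory of stochastic shortest path problems \citep{bt}, $T$ is finite, both extrema are attained by stationary policies, and Bellman's equations hold. Thus, for every value of the control,
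\begin{equation}\label{bellman}
\LL g(K)\ge0,\qquad\LL T(K)\le-1\qquad(\emptyset\ne K\ne U).
\end{equation}

\begin{lemma}\label{module}
If $n$ is large, and $t$ is large given $n$, the following hold.
\begin{enumerate}
\item[i)] If $K$ contains the whole core except possibly one follower, then $g(K)\ge1-e^{-n}$.
\item[ii)] If $K$ contains a leaf and no vertex of the core, then $g(K)\ge1-C/n$.
\item[iii)] For each center $v$, we have $g(\{v\})\ge c/t$ and $1-g(U\setminus\{v\})\le Cn^{13}e^{-n}/t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t\to\infty$, with an arbitrary stationary policy for each $t$. It suffices to consider subsequences along which the fraction of mutant connectors prescribed in each state converges. Lemma~\ref{scales} then applies with $\eps=1/t$.

In the fast chain, centers do not reproduce within $U$. The leaves are frozen, the core becomes homogeneous, and the centers copy their leaves and the followers. There is one closed class for each choice of the types of the leaves and of the core, since all centers can acquire the type of the core.

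Each center changes type at rate at most $C$. It turns mutant at rate at least $r$ if it has a mutant leaf, and at rate at least $cn^{-5}$ if the core is mutant. Its stationary probability of being mutant is therefore at least $c$ in the first case and at least $cn^{-5}$ in the second. This probability is $1$ if the core and all its own leaves are mutant. On the time scale of the reduced chain, a center replaces each of its neighbours in $U$ at a rate between $c$ and $C$.

Suppose that the core is mutant. By Lemma~\ref{core}~ii), it turns resident at reduced rate at most $Cn^{31}e^{-cn^7}$. Until then, each resident leaf turns mutant at rate at least $cn^{-5}$, and each leaf changes type at rate at most $C$. Fix a center. In any unit time interval, with conditional probability at least $cn^{-5m}$, either the core turns resident or all $m$ leaves of this center become mutant. In the latter case they stay mutant as long as the core does. Summing over the centers, the expected time until the core turns resident or all leaves are mutant is at most $Cn^{18+5m}$. So the core turns resident first with probability at most $Cn^{49+5m}e^{-cn^7}$. Together with Lemma~\ref{core}~ii) for the initial fast phase, this proves i).

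Suppose that the core is resident, and fix a mutant leaf. This leaf is lost at reduced rate at most $C$. While it survives, its center sends mutants to each of the $n^{13}$ followers of spokes at rate at least $c$. By Lemma~\ref{core}~i), the core turns mutant at rate at least $cn$. It does so before the leaf is lost with probability at least $1-C/n$, and ii) follows from i). These arguments also show that the reduced chain is almost surely absorbed, as Lemma~\ref{scales} requires.

For iii), consider the first transition. From $\{v\}$, the total rate is at most $C$, and $v$ converts a leaf at rate at least $c/t$. After that, ii) applies. From $U\setminus\{v\}$, the vertex $v$ is replaced at rate at least $r$, and it converts a leaf or a follower at total rate $O(n^{13}/t)$. After such a conversion, i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thSimple}]
For a small $\tau>0$, put
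\[
q=1-(1-1/n)\,g+\tau T.
\]
Then $q(\emptyset)=1$, $q(U)=1/n$ and $1/n\le q\le2$. By \eqref{bellman}, the internal replacements of a non-homogeneous module give $q$ a drift of at most $-\tau$, whatever the types of the connectors. Define
\[
\alpha=1-\max_vq(\{v\}),\qquad\beta=n\max_vq(U\setminus\{v\})-1,
\]
where $v$ runs over the centers. By Lemma~\ref{module}, we can choose $\tau$ so small that $\alpha\ge c/t$, that $0<\beta\le Cn^{14}e^{-n}/t$, and that $q(\{u\})\le C/n$ for each leaf $u$. For large $n$ we therefore have
\begin{equation}\label{ports}
2\beta\le r^2\alpha.
\end{equation}

Let $\Delta$ be the degree of a center, which does not depend on $R$, and put $\xi=\beta\Delta/(kr)$. For the BD process on $G$, let $K_i$ be the configuration of the $i$th module and let $Y$ be the number of mutant connectors. For $R\ge2\xi$, set
\[
\Pi=\left(1-\frac\xi R\right)^{Y}\prod_{i=1}^Rq(K_i).
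\]
We show that $\LL\Pi/\Pi\le0$ for large $R$, by assigning each replacement to the module that it involves.

For a non-homogeneous module, the internal replacements contribute at most $-\tau/2$. Connectors replace its centers at a total rate of order $1/R$, and each such event changes $\Pi$ by a bounded factor. Its centers replace connectors at a bounded rate, and each such event changes $\Pi$ by a relative amount of order $1/R$. These bounds depend on $n$ and $t$ but not on $R$. The total contribution is thus negative for large $R$.

Consider a mutant module and a resident connector. The connector has degree $Rk$, so it replaces centers of this module at total rate at most $1/R$. It is replaced by them at total rate at least $kr/\Delta$. The contribution is at most
\[
\frac1R\left(\beta-\frac{\xi kr}\Delta\right)=0.
\]

Consider a resident module and a mutant connector. The connector replaces centers of this module at total rate at least $r/R$, and it is replaced by them at total rate at most $k/\Delta$. By \eqref{ports}, the contribution is at most
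\[
\frac1R\left(\frac{2\xi k}\Delta-r\alpha\right)=\frac1R\left(\frac{2\beta}r-r\alpha\right)\le0.
\]

So $\Pi$ is a positive supermartingale, and it equals $1$ when the mutants are extinct. A single mutant at a leaf $u$ therefore becomes extinct with probability at most $q(\{u\})\le C/n$. For large $R$, the leaves form a fraction $m/(m+1)-O(1/n)$ of the vertices. Hence
\[
\rho_G\ge\frac m{m+1}-\frac Cn
\]
for all large $R$. Taking $m$ large, and then $n$ large, completes the proof.
\end{proof}

\end{appendices}

\end{document}
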